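# Asymptotically Best Equivariant Estimation by Slab Shrinkage in Generalized Linear Models with Gaussian Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Slab regression penalizes the coefficients along the eigenvectors of the sample covariance matrix. We show that penalties of this form, used as priors, asymptotically exhaust what rotation-equivariant methods can achieve in generalized linear models. The covariates are centred Gaussian with an unknown covariance matrix of polynomially bounded condition number, their number $p$ may be proportional to the sample size $n$, and the coefficients are fixed. We first prove that, for equivariant procedures, the slightly smoothed coefficients are within relative entropy $O(n^{5/6}\log n)$ of a universal mixture of Gaussian slab priors. We then construct one estimator whose mean square error asymptotically matches, at every parameter value, that of the best equivariant estimator for that value. This requires $p\le\kappa n$ with $\kappa<1$, a non-degenerate signal, and a response law in a compact, regular, identifiable family with strictly log-concave likelihood. Logistic, probit, multinomial, Poisson and Gamma regression are covered, as are nonparametric classes of unknown links and error densities. For out-of-sample prediction, log-concavity is not needed and $p$ may exceed $n$, at the price of an arbitrarily small fraction of the sample.

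**Keywords and phrases:** Generalized linear model; Shrinkage estimation; Equivariance; Empirical Bayes.

## 1 Introduction

Since James and Stein (1961), it has been understood that maximum likelihood should be shrunk when many parameters are estimated together. The need is acute in a *Generalized Linear Model (GLM)* under the *Kolmogorov setting*, where $p$ and $n$ grow in proportion. The logistic *Maximum Likelihood Estimator (MLE)*, for instance, is then systematically inflated and may not exist (Sur and Candès, 2019). The many available remedies are usually compared with one another, which does not reveal how much room for improvement is left.

Asimit et al. (2025) propose several shrinkage estimators that need neither cross-validation nor a parametric error law. One of them, *Generalized Slab Regression (GSR)*, assigns a penalty to each sample eigenvector. Their theory concerns linear models with fixed $p$. They observe empirically that GSR does well under the Kolmogorov setting and that shrinkage can improve GLM fitting, and they leave open how to shrink when $p$ is large.

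We ask how good slab shrinkage can be in a GLM under the Kolmogorov setting. The benchmark is the best *rotation-equivariant* estimator, i.e., the best estimator that does not depend on the choice of orthonormal coordinates for the covariates. It is selected separately for each true parameter. It therefore knows the response law, the population eigenvalues and the size of the coefficients along each population eigenvector, and it may be an arbitrary nonlinear function of the data.

Three results are proved, all for centred Gaussian covariates whose unknown covariance matrix has a polynomially bounded condition number. *First,* fixed coefficients behave like Gaussian random effects along the *sample* eigenvectors, up to $o(n)$ in relative entropy (Theorem 1). This statement does not involve the response, so it applies to any model that depends on finitely many linear predictors. *Second,* the posterior mean under a slab prior with closed-form penalties asymptotically attains the benchmark and consistently reports its own error (Theorem 2). Here $p/n$ stays below one, the signal is non-degenerate and the likelihood is strictly log-concave, while the response law is unknown within a compact, regular and identifiable family. *Third,* without log-concavity and for any $p=O(n)$, a slab predictor asymptotically does as well in logarithmic loss as every rotation-invariant learning method given $(1-\delta)n$ observations, for any fixed $\delta>0$ (Theorem 3).

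### 1.1 Literature Review

Let $v_l$ be the eigenvectors of $\Sigma=X^TX$. For a response density $g$, the GLM version of the GSR criterion is

$$-\sum_{i=1}^n\log g(y_i\mid x_i^T\beta)+\sum_l\mu_l\,(v_l^T\beta)^2. \tag{1.1}$$

Such penalties go back to the generalized ridge regression of Hoerl and Kennard (1970). The corresponding priors appear in West (2003) and Ma et al. (2015), and pooling coordinates into blocks is a standard device (Cai, 1999). Our contribution is to prove that these priors suffice when the coefficients are not drawn from them.

The closest result with the same benchmark is due to Dicker (2016). He shows that adaptive ridge regression is asymptotically best among equivariant estimators in the Gaussian linear model with identity covariance, and we use the same reduction to a Haar prior. For general covariance, Lu et al. (2026) attain the best prediction risk among spectral filters, and Kim et al. (2026) compare monotone filters instance by instance. These results concern linear regression, and the last two restrict the competitors to filters. Ng (2004) and Ghosh et al. (2026) give lower bounds for rotation-invariant classifiers that identify the order of the error.

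For nonlinear responses, Barbier et al. (2019) find the exact optimal errors when the design has independent entries and both the prior and the response law are known. Maillard et al. (2020) consider rotationally invariant designs, again with a known prior. Bean et al. (2013) optimize over M-estimators for a known error law. Under general Gaussian covariance, Zhao et al. (2022) describe the logistic MLE, and Bellec (2022) describes regularized M-estimators with an unknown link. We know of no earlier GLM result that gives optimality among all equivariant estimators for fixed coefficients and unknown covariance. Two features make this case difficult: the covariance matrix cannot be estimated consistently in operator norm, and $(X^TX,X^Ty)$ is not sufficient.

Section 2 states the results, Section 3 applies them to particular models, and Section 4 concludes. The proofs are in the *Supplementary material*.

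## 2 Main Results

Slab priors are studied in Section 2.1, estimation in Section 2.2 and prediction in Section 2.3. Section 2.4 relates the results to other shrinkage estimators. We allow $q$ linear predictors, normalized to have identity covariance; an ordinary GLM has $q=1$.

**Assumption 2.1.** *The integer $q\ge1$ and the constant $A\ge1$ are fixed, and $q\le p\le An$. The rows $x_i$ of $X\in\Re^{n\times p}$ are independent $N(0,\Gamma)$, where $\Gamma\succ0$ has condition number at most $n^A$. The matrix $B\in\Re^{p\times q}$ satisfies $B^T\Gamma B=I_q$. Both $\Gamma$ and $B$ are unknown.*

The rows $f_i=B^Tx_i$ of $F:=XB$ are thus independent $N(0,I_q)$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{op}$ for the operator norm and $KL$ for relative entropy.

**Assumption 2.2.** *Given $X$, the responses $y_i$ are independent with densities $g_\omega(\cdot\mid f_i)$ relative to a $\sigma$-finite measure on a Polish space $\mathcal Y$. The unknown $\omega$ lies in a known compact metric space $(\Omega,d)$. The function $g_\omega(y\mid f)$ is positive and continuous in $(\omega,y,f)$, and*

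$$\varpi(\delta):=\sup_\omega\ \mathbb E_\omega\sup_{d(\omega,\omega')\le\delta,\ \|f'-f\|\le\delta\|\xi\|}\left|\log\frac{g_\omega(y\mid f)}{g_{\omega'}(y\mid f')}\right|\to0\quad\text{as }\delta\to0,$$

*where $(f,y)$ is distributed as $(f_1,y_1)$ and $\xi\sim N(0,I_q)$ is independent of it.*

Let $\Omega_n$ consist of the first $n$ points of a dense sequence in $\Omega$. Throughout, $n$ is sufficiently large and $K$ denotes constants that depend only on the fixed objects in the assumptions. All limits and stochastic orders are uniform over the permitted $(p,\Gamma,B,\omega)$.

### 2.1 Slab Priors

Let $X=U\Lambda^{1/2}V^T$ be the singular value decomposition, where $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$ and $r=\min(n,p)$. The signs of the singular vector pairs are chosen at random and regarded as part of $X$; they do not affect our estimators. The canonical coefficients are

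$$\Theta:=U^TF=\Lambda^{1/2}V^TB\in\Re^{r\times q}.$$

Put $\eta=1/\lceil\sqrt n\rceil$ and $s=n^{-1/12}$. Cut every octave $[2^j,2^{j+1})$, $j\in\mathbb Z$, into $1/\eta$ cells of equal length. A *block* $I$ is a non-empty set consisting of all indices whose eigenvalues lie in one cell. Its size is $k_I$, and a subscript $I$ selects the corresponding rows of a matrix.

For positive definite $q\times q$ matrices $W=(W_I)$, the *slab prior* $\varphi_W$ is the density on $\Re^{r\times q}$ with independent rows, those in block $I$ being $N(0,W_I)$. When $q=1$, it corresponds to the penalty in (1.1), applied to $B$, with $\mu_l=\lambda_l/(2W_I)$ for $l\in I$.

Let $Q$ be the mixture of the $\varphi_W$ in which the matrices $n^2W_I$ are independent and take each positive definite integer value $M$ with probability proportional to $\|M\|^{-q^2-1}$. Note that $Q$ involves no unknown quantity.

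Denote by $\mathbb P$ the model in which $(\Gamma,B)$ is replaced by $(O\Gamma O^T,OB)$, with $O$ Haar distributed on the orthogonal group. This is only a device. The law of $(XX^T,F,y)$, and the risk of every equivariant procedure, are the same under $\mathbb P$ as at the fixed parameter.

**Theorem 1.** *Let Assumption 2.1 hold. Let $\widetilde\Theta=\Theta+s\Xi$, where $\Xi$ is an independent standard Gaussian matrix, and let $\pi(\cdot\mid X)$ be the conditional density of $\widetilde\Theta$ under $\mathbb P$. Then*

$$\mathbb E\,KL\big(\pi(\cdot\mid X)\,\|\,Q\big)\le Kn^{5/6}\log n. \tag{2.1}$$

*Moreover, if $W_I:=\Theta_I^T\Theta_I/k_I+s^2I_q$, then*

$$\mathbb E\log\frac{\pi(\widetilde\Theta\mid X)}{\varphi_W(\widetilde\Theta)}\le Kn^{5/6}\log n. \tag{2.2}$$

The smoothing is small, since $\mathbb E\|s\Xi\|^2\le qn^{5/6}$ while $\mathbb E\|\Theta\|^2=qn$. An oracle that knows how $B$ is aligned with $\Gamma$ can learn about $B$ from the covariates alone. Theorem 1 shows that, up to $o(n)$, this information consists of one $q\times q$ variance per block.

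### 2.2 Posterior Slab Estimation

The target is $\beta=BR_\omega$, where $\omega\mapsto R_\omega\in\Re^{q\times q}$ is a known continuous map that restores the scale of the coefficients. In an ordinary GLM, $R_\omega=(\beta^T\Gamma\beta)^{1/2}$ is one of the unknown components of $\omega$.

**Assumption 2.3.** *We have $p\le\kappa n$ for a fixed $\kappa<1$, and:*

*i) $f\mapsto\log g_\omega(y\mid f)$ is strictly concave for all $(\omega,y)$;*

*ii) different values of $\omega$ give different laws of $(f,y)$;*

*iii) for a known bounded measurable $\psi:\mathcal Y\to\Re^q$, the matrix $C_\omega:=\mathbb E_\omega[f\psi(y)^T]$ is symmetric positive definite for all $\omega$.*

The substance of iii) is invertibility, since symmetry can then be arranged by rotating $f$. The estimator is built in three steps.

*First,* the penalties are estimated by moments. We use the fact that least squares recovers the direction of the coefficients under Gaussian covariates (Brillinger, 1982). Let $\Psi$ have rows $\psi(y_i)^T$, and set

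$$\widehat D=\frac{\Psi^T(I_n-UU^T)\Psi}{n-p},\qquad \widehat C=\Big(\frac{\Psi^T\Psi}n-\widehat D\Big)^{1/2},$$

where eigenvalues below $1/n$ are raised to $1/n$ before the root is taken. With $[\cdot]_+$ denoting the positive part of a symmetric matrix, define

$$\widehat W_I=\left[\widehat C^{-1}\left(\frac{(U^T\Psi)_I^T(U^T\Psi)_I}{k_I}-\widehat D\right)\widehat C^{-1}\right]_++s^2I_q. \tag{2.3}$$

*Second,* the response law is estimated by deconvolution. Let $m=\lceil\sqrt n\rceil$, and let $\widehat b$ be the least squares coefficient of $\psi(y_i)$ on $x_i$ over $i>m$. Put $\widehat f_i=\widehat C^{-1}\widehat b^Tx_i$ for $i\le m$. Let $(t_j,\mathcal Y_j)$ enumerate all pairs formed by a vector in $\mathbb Q^q$ and a set from a countable algebra generating the Borel sets of $\mathcal Y$. Define

$$\chi_j(\omega)=\mathbb E_\omega\big[1_{\{y\in\mathcal Y_j\}}e^{\mathrm it_j^Tf}\big],\qquad \widehat\chi_j=e^{-\|t_j\|^2/2}\,\frac{\sum_{i\le m}1_{\{y_i\in\mathcal Y_j\}}e^{\mathrm it_j^T\widehat f_i}}{\sum_{i\le m}e^{\mathrm it_j^T\widehat f_i}},$$

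with $\widehat\chi_j=0$ if the denominator vanishes. Let $\widehat\omega$ be the first minimizer over $\Omega_n$ of $\sum_{j\le n}2^{-j}\min\{1,|\widehat\chi_j-\chi_j(\cdot)|\}$.

**Proposition 1.** *If Assumptions 2.1–2.3 hold, then, with $W_I$ as in Theorem 1,*

$$\sum_Ik_I\|\widehat W_I-W_I\|=O_P\big(n^{3/4}\sqrt{\log n}\big)\quad\text{and}\quad d(\widehat\omega,\omega)\xrightarrow{p}0.$$

*Third,* form the log-concave posterior density

$$\nu(\theta)\propto\varphi_{\widehat W}(\theta)\prod_{i=1}^ng_{\widehat\omega}\big(y_i\mid(U\theta)_i\big). \tag{2.4}$$

Let $\widehat\Theta$ be the projection of its mean onto the ball $\|\theta\|^2\le2qn$. The *Posterior Slab (PS)* estimator is

$$\widehat\beta^{PS}:=V\Lambda^{-1/2}\widehat\Theta R_{\widehat\omega}. \tag{2.5}$$

Let $\mathcal E$ be the class of all estimators with $\widetilde\beta(XO,y)=O^T\widetilde\beta(X,y)$ for every orthogonal $O$. It contains $\widehat\beta^{PS}$. Write $MSE(\widetilde\beta)=\mathbb E\|\widetilde\beta-\beta\|^2$, and let $\gamma$ be the smallest eigenvalue of $\Gamma$.

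**Theorem 2.** *Let Assumptions 2.1–2.3 hold.*

*i) As $n\to\infty$,*

$$\sup_{p,\Gamma,B,\omega}\ \gamma\left(MSE\big(\widehat\beta^{PS}\big)-\inf_{\widetilde\beta\in\mathcal E}MSE\big(\widetilde\beta\big)\right)\to0. \tag{2.6}$$

*The same holds, without the factor $\gamma$, for the risk $n^{-1}\mathbb E\|X(\widetilde\beta-\beta)\|^2$.*

*ii) If $\widehat e$ is the smallest median of $\|V\Lambda^{-1/2}\theta R_{\widehat\omega}-\widehat\beta^{PS}\|$ under $\theta\sim\nu$, then*

$$\sqrt\gamma\,\Big(\|\widehat\beta^{PS}-\beta\|-\widehat e\Big)\xrightarrow{p}0. \tag{2.7}$$

The infimum in (2.6) is inside the supremum, so the competitor may be tailored to the true $(\Gamma,B,\omega)$. The factor $\gamma$ fixes the units of the covariates. Both conclusions concern fixed coefficients, and no prior is assumed to be correct.

### 2.3 Prediction without Log-Concavity

A *predictor* uses a training sample and a new covariate vector $x_{n+1}$ to produce a density $\widetilde g$ for $y_{n+1}$. Its risk is

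$$\mathcal R(\widetilde g)=\mathbb E\,KL\big(g_\omega(\cdot\mid f_{n+1})\,\|\,\widetilde g\big).$$

A possibly randomized predictor is *invariant* if its law is unchanged when all covariate vectors are rotated together. Let $\mathcal R_j^*$ be the infimum of the risk at the true parameter over all invariant predictors trained on $j$ observations.

Let $X_+=U\Lambda^{1/2}V^T$ contain all $n+1$ covariate vectors, and construct $Q$ from $X_+$. Consider the working model in which $\theta\sim Q$, $\omega'$ is independently uniform on $\Omega_{n+1}$, and the responses are then drawn independently from $g_{\omega'}(\cdot\mid(U\theta)_i)$. Let $Q_j$ be its conditional density of $y_{n+1}$ given $(X_+,y_1,\dots,y_j)$. For $0<\delta<1$, let $\widehat g_\delta$ be the average of $Q_j$ over $\lfloor(1-\delta)n\rfloor\le j\le n$.

**Theorem 3.** *If Assumptions 2.1 and 2.2 hold, then for every fixed $0<\delta<1$, uniformly in $(p,\Gamma,B,\omega)$,*

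$$\mathcal R(\widehat g_\delta)\le\mathcal R^*_{\lfloor(1-\delta)n\rfloor}+o(1). \tag{2.8}$$

### 2.4 Comparison with Other Shrinkage Estimators

The class $\mathcal E$ contains the MLE, its ridge-penalized and rescaled versions, principal component regression, partial least squares and early-stopped gradient descent started at zero. It also contains the St, Sh, GSR and SRR estimators of Asimit et al. (2025), and the GLM estimators obtained by inserting them into iteratively reweighted least squares. By Theorem 2, none of these improves asymptotically on PS at any parameter value, even with oracle tuning. The competitors in Theorem 3 include inner-product kernel methods and fully connected networks trained by gradient descent from an isotropic Gaussian initialization (cf. Ng, 2004).

Estimators tied to a coordinate system, such as LASSO and the DSh and SR estimators of Asimit et al. (2025), are not in $\mathcal E$. They may win at favourably oriented parameters. However, the proof of Theorem 2 compares PS with the Bayes rule under $\mathbb P$, so they cannot win asymptotically on average over orientations.

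PS uses the mean of (2.4), whereas minimizing (1.1) gives a mode, for which we claim no optimality. Once $\widehat W$ and $\widehat\omega$ are available, the mean can be approximated by log-concave sampling (Lovász and Vempala, 2007). No estimate of $\Gamma$ is required.

## 3 Applications

We verify the assumptions for four classes of models. By Scheffé's lemma, continuity of $g$ makes the law of $(f,y)$ continuous in $\omega$ in total variation, so these laws are uniformly tight. Uniform continuity on compact sets and uniform integrability then give $\varpi(\delta)\to0$ whenever

$$|\log g_\omega(y\mid f)|\le K\big(1+\vartheta(y)\big)e^{K\|f\|}\quad\text{with}\quad\sup_\omega\mathbb E_\omega\vartheta(y)^4<\infty. \tag{3.1}$$

*First,* consider logistic, probit, Poisson and Gamma regression, the last two with log link. The linear predictor is $\alpha+x^T\beta=\alpha+Rf$. The parameter $\omega$ consists of $\alpha$, $R$ and, for Gamma regression, the shape. It ranges over a compact set on which $R$ and the shape are positive. Condition (3.1) holds with $\vartheta(y)=y^2$, or $\vartheta(y)=y+|\log y|$ in the Gamma case. The log-likelihoods are strictly concave and the parameters are identifiable. For $\psi(y)=\arctan y$, the function $\mathbb E[\psi(y)\mid f]$ is strictly increasing, so $C_\omega>0$.

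*Second,* consider multinomial logistic regression with $q+1$ classes. Take $\omega=(\alpha,\Upsilon)$, where $\Upsilon=\beta^T\Gamma\beta$ ranges over a compact set of positive definite matrices and $\alpha$ over a compact set. Let $\psi$ list the indicators of the $q$ non-reference classes, and let $J\succ0$ be the expected Jacobian of their probabilities with respect to the linear predictors. The choice $R_\omega=(J\Upsilon J)^{1/2}J^{-1}$ gives $R_\omega^TR_\omega=\Upsilon$. Gaussian integration by parts gives $C_\omega=R_\omega J\succ0$, and the other conditions hold as in the logistic case.

*Third,* the response law may be nonparametric. Let $y=Rf+\epsilon$, with $R$ in a compact subset of $(0,\infty)$ and an unknown error density $e^{-H}$ satisfying $A^{-1}\le H''\le A$ and $|H'(0)|\le A$. Alternatively, let $y$ be binary with an unknown increasing link $G(f)=\mathbb P(y=1\mid f)$, and put $R_\omega=1$. Here we require $A^{-1}\le G(0)\le1-A^{-1}$, and that $-\log G$ and $-\log(1-G)$ have second derivatives between $e^{-A(1+f^2)}$ and $A$. With second derivatives understood weakly, both classes are compact under locally uniform convergence. They satisfy (3.1) with $\vartheta(y)=y^2$, and Assumption 2.3 i)–iii) with $\psi(y)=\arctan y$. Thus, not knowing the error density or the link costs nothing asymptotically within these classes.

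*Fourth,* Theorem 3 also covers likelihoods that are not log-concave. Examples satisfying (3.1), with parameters in compact sets, include Student $t$ errors, for which $\vartheta(y)=\log(1+y^2)$, and a ReLU network with $q$ hidden units observed in Gaussian noise.

## 4 Conclusions

For Gaussian covariates with an unknown, polynomially conditioned covariance matrix, slab priors capture to leading order everything that an equivariant method can exploit about fixed coefficients. Under Assumptions 2.1–2.3, this gives a data-driven GLM estimator that no equivariant estimator can asymptotically improve. Theorems 2 and 3 provide no convergence rates, and we make no claim about small samples. Non-Gaussian covariates remain open, as does coefficient estimation without log-concavity or with $p\ge n$.

# Supplementary material

## I Proofs

We work under $\mathbb P$ along an arbitrary sequence of permitted parameters, which gives the stated uniformity. Let $N$ be the number of blocks and $L$ the number of occupied octaves, so $N\le L/\eta$. The matrix $X_0:=XO\Gamma^{-1/2}$ is standard Gaussian. Lemmas 1–3 are in Section I.5.

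### I.1 Proof of Theorem 1

Fix $\tau\in[1/n,s^{-2}]$ and consider the auxiliary observation $Z=T+\Xi$, where $T=\sqrt\tau\,\Theta$. A bar denotes conditional expectation given $(X,Z)$. With $S_I=\Theta_I^T\Theta_I$, the main task is to show that

$$\mathbb E\|T-\bar T\|^2\ge\mathbb E\sum_Ik_I\operatorname{Tr}\big(\tau S_I(k_II_q+\tau S_I)^{-1}\big)-Kn^{3/4}\sqrt{1+\tau}\,\log n. \tag{I.1}$$

**Step 1: an inequality from invariance.** Let $b=\Lambda^{-1/2}T=\sqrt\tau\,V^TOB$. Up to a term free of $O$, the log-likelihood of $O$ given $(X,Z)$ is

$$\ell(O)=-\tfrac12\operatorname{Tr}\big(\Lambda(V^TO\Gamma^{-1}O^TV+bb^T)\big)+\operatorname{Tr}(b^T\Lambda^{1/2}Z).$$

Define

$$M=\mathbb E\big[V^TO\Gamma^{-1}O^TV+(b-\bar b)(b-\bar b)^T\mid X,Z\big],\qquad G=\Lambda^{1/2}\bar\Xi.$$

We have $\Lambda^{1/2}V^TO\Gamma^{-1}O^TV\Lambda^{1/2}=U^TX_0X_0^TU$ and $T-\bar T=\bar\Xi-\Xi$. Hence

$$0\preceq\Lambda^{1/2}M\Lambda^{1/2}\preceq\mathfrak m I_r,\quad\text{where}\quad\mathfrak m:=\mathbb E\big[\|X_0\|_{op}^2+\|\Xi\|^2\mid X,Z\big]. \tag{I.2}$$

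Fix the data and an orthogonal $r\times r$ matrix $H$, and put $\widetilde H=VHV^T+I_p-VV^T$. By Haar invariance, the posterior mean of $\exp\{\ell(\widetilde HO)-\ell(O)\}$ is one. Jensen's inequality shows that the posterior mean of $\ell(O)-\ell(\widetilde HO)$ is non-negative. Since $\Lambda^{1/2}Z=\Lambda\bar b+G$, this reads

$$\tfrac12\operatorname{Tr}\big(\Lambda(HMH^T-M)\big)+\tfrac12\operatorname{Tr}(\Delta^T\Lambda\Delta)-\operatorname{Tr}(\Delta^TG)\ge0,\qquad\Delta:=(H-I_r)\bar b. \tag{I.3}$$

Equality holds at $H=I_r$. Differentiating there in every skew-symmetric direction gives

$$\Lambda M-M\Lambda=G\bar b^T-\bar bG^T. \tag{I.4}$$

**Step 2: the diagonal blocks of $M$ are nearly scalar.** Fix an octave $[a,2a)$ and an integer $h\ge1$. Let $m_I^-$ and $m_I^+$ be the extreme eigenvalues of the diagonal block $M_{II}$, and put $e_I=\|\bar T_I\|^2+\|\bar\Xi_I\|^2$.

Consider blocks $I,I'$ in this octave, with $I'$ above $I$ and at least $h$ cells between them. Let $v$ be a unit eigenvector of $M_{II}$ for $m_I^-$, and $w$ a unit eigenvector of $M_{I'I'}$ for $m_{I'}^+$, both extended by zeros. Write $\lambda_v=v^T\Lambda v$, and similarly for other vectors. Since $\Lambda v$ is supported on $I$, we have $v^T\Lambda Mv=\lambda_vm_I^-$. Likewise, $w^T\Lambda Mw=\lambda_wm_{I'}^+$.

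Apply (I.3) to $H=I_r-2uu^T$ with $u=(v\pm w)/\sqrt2$, for which $\lambda_u=(\lambda_v+\lambda_w)/2$. The first term equals $2(\lambda_uu^TMu-u^T\Lambda Mu)$, and its average over the two signs is

$$\tfrac12(\lambda_w-\lambda_v)(m_I^--m_{I'}^+).$$

The other two terms sum to

$$2\lambda_u\|\bar b^Tu\|^2+2(\bar b^Tu)^T(G^Tu)\le3\lambda_u\|\bar b^Tu\|^2+\|G^Tu\|^2/\lambda_u.$$

Their average is at most $3(e_I+e_{I'})$, because all the eigenvalues involved lie in $[a,2a)$. Since $\lambda_w-\lambda_v\ge h\eta a$, we obtain

$$a(m_{I'}^+-m_I^-)\le\frac{6(e_I+e_{I'})}{h\eta}.$$

Consequently, the possibly empty intervals

$$\Big(am_I^-+\frac{6e_I}{h\eta},\ am_I^+-\frac{6e_I}{h\eta}\Big)$$

are disjoint for blocks separated by at least $h$ cells. They lie in $[0,\mathfrak m]$ by (I.2), and each point belongs to at most $h+1$ of them. Summing over the blocks of the octave gives

$$\sum_Ia(m_I^+-m_I^-)\le(h+1)\mathfrak m+\frac{12}{h\eta}\sum_Ie_I. \tag{I.5}$$

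Subtracting scalar matrices from both factors of a commutator leaves it unchanged. Therefore, the $(I,I)$ block of (I.4) has operator norm at most $\eta a(m_I^+-m_I^-)/2$. Define

$$J_I:=\bar\Xi_IZ_I^T-Z_I\bar\Xi_I^T=\bar\Xi_I\bar T_I^T-\bar T_I\bar\Xi_I^T.$$

Now $G_I\bar b_I^T=\Lambda_{II}^{1/2}\bar\Xi_I\bar T_I^T\Lambda_{II}^{-1/2}$, and eigenvalues in a block have ratio at most $1+\eta$. Thus $J_I$ differs from the $(I,I)$ block of (I.4) by at most $\eta e_I$ in operator norm. Summing (I.5) over the octaves yields

$$\sum_I\|J_I\|_{op}\le\eta hL\mathfrak m+(6/h+\eta)\sum_Ie_I.$$

We have $\mathbb E\sum_Ie_I\le qn(1+\tau)$. Since $L$ is a function of $X$, Lemma 2 i) and the Cauchy–Schwarz inequality give $\mathbb E[L\mathfrak m]\le Kn\log n$. The choice $h=\lceil\sqrt{(1+\tau)/\eta}\rceil$ now gives

$$\mathbb E\sum_I\|J_I\|_{op}\le Kn^{3/4}\sqrt{1+\tau}\,\log n. \tag{I.6}$$

**Step 3: proof of (I.1).** Let $\Pi_I$ project $\Re^{k_I}$ onto the orthogonal complement of the columns of $Z_I$. It is a function of $(X,Z)$, so

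$$\mathbb E\|T-\bar T\|^2\ge\mathbb E\sum_I\|\Pi_I(\Xi_I-\bar\Xi_I)\|^2=\mathbb E\sum_I\|\Pi_I\Xi_I\|^2-\mathbb E\sum_I\|\Pi_I\bar\Xi_I\|^2. \tag{I.7}$$

Note that $\Pi_IJ_I=\Pi_I\bar\Xi_IZ_I^T$. If $Z_I^TZ_I\succeq(k_I/2)I_q$ and $\|\bar\Xi_I\|^2\le2qk_I$, then

$$\|\Pi_I\bar\Xi_I\|^2\le\|\bar\Xi_I\|\,\sqrt q\,\frac{\|J_I\|_{op}}{\sqrt{k_I/2}}\le2q\|J_I\|_{op}.$$

In all cases, therefore,

$$\|\Pi_I\bar\Xi_I\|^2\le2q\|J_I\|_{op}+2\big(\|\bar\Xi_I\|^2-qk_I\big)_++2qk_I1_{\{Z_I^TZ_I\not\succeq(k_I/2)I_q\}}.$$

Given $X$, the last two terms have expectation at most $K\sqrt{k_I}$, by Jensen's inequality and Lemma 1, respectively. Lemma 1, applied given $(X,O)$, also bounds the first sum on the right of (I.7) from below. Finally,

$$\mathbb E\sum_I\sqrt{k_I}\le\mathbb E\sqrt{Nn}\le Kn^{3/4}\sqrt{\log n}.$$

Together with (I.6), these bounds prove (I.1).

**Step 4: integration over $\tau$.** The identity of Guo et al. (2005) states that, for a square-integrable input $\Theta$, the derivative in $\tau$ of the mutual information $\mathcal I(\Theta;\sqrt\tau\Theta+\Xi)$ is half the minimum mean square error for $\Theta$. Applied given $X$, it yields

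$$\mathcal I(\Theta;\widetilde\Theta\mid X)\ge\frac12\int_{1/n}^{s^{-2}}\mathbb E\|T-\bar T\|^2\,\frac{d\tau}\tau\ge\mathbb E\sum_I\frac{k_I}2\log\det\Big(I_q+\frac{S_I}{k_Is^2}\Big)-\frac q2-Kn^{5/6}\log n.$$

Here we used (I.1), the bound $\int_{1/n}^{s^{-2}}\sqrt{1+\tau}\,d\tau/\tau\le Kn^{1/12}$, and

$$\mathbb E\sum_I\frac{k_I}2\log\det\Big(I_q+\frac{S_I}{k_In}\Big)\le\frac{\mathbb E\|\Theta\|^2}{2n}=\frac q2.$$

On the other hand,

$$-\mathbb E\log\pi(\widetilde\Theta\mid X)=\mathcal I(\Theta;\widetilde\Theta\mid X)+\frac{rq}2\log(2\pi es^2),$$

$$-\mathbb E\log\varphi_W(\widetilde\Theta)=\mathbb E\sum_I\frac{k_I}2\log\det(2\pi eW_I),$$

where the second identity uses $\mathbb E[\widetilde\Theta_I^T\widetilde\Theta_I\mid X,O]=k_IW_I$. Subtraction gives (2.2). Since $\|W_I\|\le\|F\|^2+q$, Lemma 2 i) gives

$$\mathbb E\sum_I\log(n+\|W_I\|)\le K\sqrt n\log^2n. \tag{I.8}$$

Then (2.1) follows from (2.2), (I.8) and Lemma 3. ∎

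### I.2 Proof of Proposition 1

The law of $(f,y)$ is continuous in $\omega$ in total variation, and its $f$-marginal is fixed. Hence $C=C_\omega$ and the $\chi_j(\omega)$ are continuous, and $\|C^{-1}\|\le K$ by compactness.

We use the following moments. Let $z$ be uniform on the sphere of radius $\rho$ in an $n'$-dimensional subspace with projector $P_0$. For a projector $P$ of rank $k$ and a vector $w$,

$$\mathbb E\|Pz\|^2=\frac{\rho^2\operatorname{Tr}(PP_0)}{n'},\qquad\operatorname{Var}\|Pz\|^2\le\frac{2\rho^4k}{n'^2},\qquad\mathbb E(w^Tz)^2\le\frac{\rho^2\|w\|^2}{n'}. \tag{I.9}$$

We first treat $\widehat W$. Write $\Psi=FC_n+E$, where $C_n=(F^TF)^{-1}F^T\Psi=C+O_P(n^{-1/2})$. Then $F^TE=0$ and $\|E\|^2\le Kn$. Put $D_n=E^TE/(n-q)$.

Complete $U$ at random to an orthogonal $n\times n$ matrix $\widetilde U$. Pad $\Theta$ with zero rows, and treat the last $n-p$ indices as one additional block. The law of $X$ given $O$ is invariant under left rotations, so $\widetilde U$ is Haar distributed and independent of $(\Lambda,\Theta)$. Moreover, $F=\widetilde U\Theta$, and $y$ depends on $(X,O)$ only through $F$.

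It follows that, given $(\Lambda,\Theta,F,y)$, the law of $\widetilde U$ is invariant under right rotations fixing the columns of $\Theta$. Put $\widetilde E=\widetilde U^TE$. For each $c\in\Re^q$, the vector $\widetilde Ec$ is then conditionally uniform on the sphere of radius $\|Ec\|$ orthogonal to those columns. By (I.9) and polarization, the corresponding conditional expectations $\mathbb E'$ satisfy

$$\mathbb E'\|\widetilde E_I^T\widetilde E_I-k_ID_n\|\le K\sqrt{k_I},\qquad\mathbb E'\|\Theta_I^T\widetilde E_I\|\le K\|\Theta_I\|. \tag{I.10}$$

The additional block gives $\widehat D=D_n+O_P(n^{-1/2})$. Since $\Psi^T\Psi=C_n^TF^TFC_n+E^TE$, we also get $\widehat C=C+O_P(n^{-1/2})$.

For the original blocks, $(U^T\Psi)_I=\Theta_IC_n+\widetilde E_I$. The positive part is non-expansive in Frobenius norm, so (2.3) and (I.10) give

$$\sum_Ik_I\|\widehat W_I-W_I\|=O_P\Big(\sqrt N\big(\sqrt p+\|\Theta\|\big)+n^{-1/2}\big(p+\|\Theta\|^2\big)\Big)=O_P\big(n^{3/4}\sqrt{\log n}\big).$$

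We now treat $\widehat\omega$. Its construction is unchanged by invertible linear transformations of the covariates. We may therefore take $x_i=(f_i,x_i')$, where $x_i'$ is standard Gaussian and independent of $(f_i,y_i)$.

Use a subscript $0$ for the rows $i>m$ of $F$ and $\Psi$. The first $q$ rows of $\widehat b$ form the matrix $C'=(F_0^TPF_0)^{-1}F_0^TP\Psi_0$, where $P$ projects off the other $p-q$ covariates. This projector is uniformly distributed, is independent of $(F_0,\Psi_0)$, and has rank at least $(1-\kappa)n/2$. By (I.9) and polarization, $C'=C+o_P(1)$. Also, $\|\widehat b\|=O_P(1)$ by Lemma 2 ii) and the boundedness of $\psi$.

Condition on the observations $i>m$. For $i\le m$, we have $\widehat b^Tx_i=C'^Tf_i+z_i$, where $z_i$ is centred Gaussian, independent of $(f_i,y_i)$, and has covariance $O_P(1)$. Replacing $\widehat C$ by $C$ changes the averages defining $\widehat\chi_j$ by $o_P(1)$. By the conditional law of large numbers, the numerator and denominator, divided by $m$, equal

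$$a_j\chi_j(\omega)+o_P(1)\quad\text{and}\quad a_je^{-\|t_j\|^2/2}+o_P(1).$$

Here $a_j>0$ is the conditional characteristic function of $z_i$ at $C^{-1}t_j$, and $1/a_j=O_P(1)$. Hence $\widehat\chi_j-\chi_j(\omega)=o_P(1)$ for each $j$.

By Assumption 2.3 ii), $\sum_j2^{-j}\min\{1,|\chi_j(\omega)-\chi_j(\omega')|\}$ is a metric on $\Omega$. It is continuous, and hence uniformly equivalent to $d$ by compactness. Since $\Omega_n$ becomes dense, the triangle inequality gives $d(\widehat\omega,\omega)=o_P(1)$. ∎

### I.3 Proof of Theorem 2

Write $g_\omega(y\mid F)=\prod_ig_\omega(y_i\mid f_i)$ and $\widetilde F=U\widetilde\Theta$. Given $(X,O,y)$, each $\widetilde f_i-f_i$ is $N\big(0,s^2(UU^T)_{ii}I_q\big)$. Thus, whenever $\delta\ge s$,

$$\mathbb E\sup_{d(\omega,\omega')\le\delta}\left|\log\frac{g_\omega(y\mid F)}{g_{\omega'}(y\mid\widetilde F)}\right|\le n\varpi(\delta). \tag{I.11}$$

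This bound uses only Assumptions 2.1 and 2.2.

**Step 1: comparison of the two posteriors.** Let $\pi(\cdot\mid X,y)$ be the conditional density of $\widetilde\Theta$. We claim that

$$\mathcal L:=\log\frac{\pi(\widetilde\Theta\mid X,y)}{\nu(\widetilde\Theta)}\le o_P(n). \tag{I.12}$$

Let $P(y\mid\cdot)$ denote conditional densities under $\mathbb P$, and let $\mathcal Z$ be the normalizing constant in (2.4). Bayes' formula gives

$$\mathcal L=\log\frac{\pi(\widetilde\Theta\mid X)}{\varphi_W(\widetilde\Theta)}+\log\frac{\varphi_W(\widetilde\Theta)}{\varphi_{\widehat W}(\widetilde\Theta)}+\log\frac{P(y\mid X,\widetilde\Theta)}{g_\omega(y\mid F)}+\log\frac{g_\omega(y\mid F)}{g_{\widehat\omega}(y\mid\widetilde F)}+\log\frac{\mathcal Z}{P(y\mid X)}.$$

Call these terms $\mathcal L_1,\dots,\mathcal L_5$.

The negative part of $\log(\pi/Q)(\widetilde\Theta)$ has expectation at most one. By Lemma 3 and (I.8), the negative part of $\mathcal L_1$ therefore has expectation $o(n)$. Then (2.2) gives $\mathbb E|\mathcal L_1|=o(n)$.

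Given $(X,O,y)$, the mean of $\mathcal L_2$ is $\sum_Ik_IKL\big(N(0,W_I)\|N(0,\widehat W_I)\big)$. Both covariance matrices dominate $s^2I_q$. Bounding each divergence by its symmetrization shows that this mean is at most

$$\frac12\sum_Ik_I\operatorname{Tr}\big((\widehat W_I^{-1}-W_I^{-1})(W_I-\widehat W_I)\big)\le\frac K{s^2}\sum_Ik_I\|\widehat W_I-W_I\|=O_P\big(n^{11/12}\sqrt{\log n}\big).$$

The conditional variance is at most $K(\|\Theta\|^2/s^2+n)$, so $\mathcal L_2=o_P(n)$.

Next, $\mathbb Ee^{\mathcal L_3}=1$, so $\mathcal L_3\le O_P(1)$. Proposition 1 and (I.11), with $\delta$ arbitrarily small, give $\mathcal L_4=o_P(n)$.

Finally, let $Q(y\mid X)$ be the marginal density of $y$ when $\theta\sim Q$ and $\omega'$ is uniform on $\Omega_n$. Since $\|\widehat W_I\|\le Kn^2$, Lemma 3 gives $\mathcal Z\le n^{KN+1}Q(y\mid X)$. The ratio $Q(y\mid X)/P(y\mid X)$ has mean one, so $\mathcal L_5\le O_P(\sqrt n\log^2n)$. This proves (I.12).

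**Step 2: the truth is close to every set of substantial posterior mass.** We show that, for any closed set $\mathcal A$ depending measurably on $(X,y)$,

$$\nu(\mathcal A)\ge1/e\ \text{ a.s.}\quad\Longrightarrow\quad\operatorname{dist}(\Theta,\mathcal A)=o_P(\sqrt n). \tag{I.13}$$

We start with the argument of Maurey (1991). Write $\nu=e^{-\mathcal V}$ and

$$c(\theta,\theta')=\mathcal V(\theta)+\mathcal V(\theta')-2\mathcal V\Big(\frac{\theta+\theta'}2\Big),\qquad c_{\mathcal A}(\theta)=\inf_{\theta'\in\mathcal A}c(\theta,\theta').$$

The Prékopa–Leindler inequality states that $(\int w)^2\ge\int u\int v$ for non-negative functions satisfying $w((\theta+\theta')/2)^2\ge u(\theta)v(\theta')$. Taking $u=e^{c_{\mathcal A}}\nu$, $v=1_{\mathcal A}\nu$ and $w=\nu$ gives

$$\mathbb E\big[e^{c_{\mathcal A}(\widetilde\Theta)-\mathcal L}\mid X,y\big]=\int e^{c_{\mathcal A}}\,d\nu\le e.$$

By (I.12), there is $\Theta'\in\mathcal A$ with $c(\widetilde\Theta,\Theta')=o_P(n)$.

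Put $F'=U\Theta'$, and define $c_{\omega,y}(f,f')$ in the same way as $c$, with $-\log g_\omega(y\mid\cdot)$ in place of $\mathcal V$. The prior contributes a non-negative term to $c$, so

$$\sum_ic_{\widehat\omega,y_i}(\widetilde f_i,f_i')=o_P(n). \tag{I.14}$$

Fix $\delta>0$, and let $c_0$ be as in Lemma 2 ii). By uniform tightness and Markov's inequality, some compact $\mathcal K\subset\mathcal Y\times\Re^q$ contains all but $c_0n/2$ of the pairs $(y_i,\widetilde f_i)$ with probability at least $1-\delta$.

Strict concavity, continuity and compactness bound $c_{\omega,y}(f,f')$ away from zero for $\omega\in\Omega$, $(y,f)\in\mathcal K$ and $\|f'-f\|=\delta$. The same bound holds when $\|f'-f\|\ge\delta$, because $t\mapsto H(t)-2H(t/2)$ is non-decreasing on $[0,\infty)$ for every convex $H$.

Hence, by (I.14), with probability at least $1-\delta-o(1)$ all but $c_0n$ rows satisfy $\|\widetilde f_i-f_i'\|<\delta$. The columns of $\widetilde F-F'$ lie in the column space of $X$. Lemma 2 ii) then gives

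$$\|\widetilde\Theta-\Theta'\|^2=\|\widetilde F-F'\|^2\le\delta^2n/c_0.$$

Since $\delta$ is arbitrary and $\|\widetilde\Theta-\Theta\|=o_P(\sqrt n)$, (I.13) follows.

**Step 3: the posterior means agree.** Let $\Theta^*=\mathbb E[\Theta\mid X,y]$, and let $\Theta^\nu$ be the mean of $\nu$. Write $\Theta^*-\Theta^\nu=a\sqrt n\,u$, with $a\ge0$ and $\|u\|=1$.

A log-concave law gives mass at least $1/e$ to every closed half-space containing its mean (Grünbaum's inequality; see Lovász and Vempala, 2007). Applying (I.13) to $\{\theta:\langle u,\theta-\Theta^\nu\rangle\le0\}$ gives

$$(a+\zeta)_+=o_P(1),\quad\text{where}\quad\zeta:=\langle u,\Theta-\Theta^*\rangle/\sqrt n.$$

Given $(X,y)$, the variable $\zeta$ has mean zero and a variance $\sigma_\zeta^2$ with $\mathbb E\sigma_\zeta^2\le q$. For every $\delta>0$, Cantelli's inequality yields

$$\mathbb E\left[1_{\{a\ge2\delta\}}\frac{\delta^2}{\delta^2+\sigma_\zeta^2}\right]\le\mathbb P(a+\zeta>\delta)\to0.$$

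Thus $a=o_P(1)$. Since $\|\Theta\|^2/n\to q$ in $L_1$, we also have $\|\Theta^*\|^2\le(q+o_P(1))n$. The projection defining $\widehat\Theta$ is therefore inactive with probability tending to one, and

$$\|\widehat\Theta-\Theta^*\|=o_P(\sqrt n). \tag{I.15}$$

**Step 4: conclusion.** Under $\mathbb P$, the target is $O\beta=V\Lambda^{-1/2}\Theta R_\omega$. For both losses in Part i), the Bayes rule is $\beta^*=V\Lambda^{-1/2}\Theta^*R_\omega$.

The risk of an equivariant estimator at the fixed parameter equals its risk under $\mathbb P$, and so it is at least the Bayes risk. Consequently, the two excess risks of PS are at most $\mathbb E\|\widehat\beta^{PS}-\beta^*\|^2$ and $\mathbb E\,Y_n$, respectively, where

$$Y_n:=n^{-1}\|X(\widehat\beta^{PS}-\beta^*)\|^2=n^{-1}\|\widehat\Theta R_{\widehat\omega}-\Theta^*R_\omega\|^2.$$

By (I.15) and Proposition 1, $Y_n=o_P(1)$. Its fourth moment is bounded, because $\|\widehat\Theta\|^2\le2qn$ and $\|\Theta\|^2\sim\chi^2_{nq}$. Thus $\mathbb EY_n^2\to0$. Moreover,

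$$\gamma\|\widehat\beta^{PS}-\beta^*\|^2\le\frac{n}{\lambda_{\min}(X_0^TX_0)}\,Y_n.$$

Lemma 2 ii) and the Cauchy–Schwarz inequality prove Part i).

For Part ii), the function $\Phi(\theta)=\sqrt\gamma\,\|V\Lambda^{-1/2}\theta R_{\widehat\omega}-\widehat\beta^{PS}\|$ has Lipschitz constant $O_P(n^{-1/2})$. Applying (I.13) to $\{\Phi\le\sqrt\gamma\,\widehat e\}$ and $\{\Phi\ge\sqrt\gamma\,\widehat e\}$ gives $\Phi(\Theta)-\sqrt\gamma\,\widehat e=o_P(1)$. Proposition 1 gives $\Phi(\Theta)=\sqrt\gamma\,\|O\beta-\widehat\beta^{PS}\|+o_P(1)$. Equivariance transfers this conclusion to the fixed parameter. ∎

### I.4 Proof of Theorem 3

Apply the earlier notation to all $n+1$ observations. Let $\omega'$ be a point of $\Omega_{n+1}$ nearest to $\omega$, so $d(\omega,\omega')\to0$ uniformly.

Given $X_+$, compare the true law of $(\Theta,\widetilde\Theta,y)$ with the following one. Draw $\widetilde\Theta$ from $Q$, then $\Theta$ from its true conditional law given $(X_+,\widetilde\Theta)$, and then $y$ from $g_{\omega'}(\cdot\mid\widetilde F)$. By (2.1) and (I.11), the expected relative entropy of the true law from this law is $o(n)$.

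Marginalizing to $y$ cannot increase the relative entropy, and mixing over $\Omega_{n+1}$ costs at most $\log(n+1)$. Therefore,

$$\mathbb E\,KL\big(P(y\mid X_+)\,\|\,Q(y\mid X_+)\big)=o(n). \tag{I.16}$$

We finish with the averaging argument used by Yang and Barron (1999). Let $P_j$ be the conditional density of $y_{n+1}$ given $(X_+,y_1,\dots,y_j)$ under $\mathbb P$. Both models treat the rows symmetrically. Exchanging rows $j+1$ and $n+1$ in each term of the chain rule shows that the left side of (I.16) equals $\sum_{j=0}^n\mathbb E\,KL(P_j\|Q_j)$.

Put $n_0=\lfloor(1-\delta)n\rfloor$. For $j\ge n_0$, the density $P_j$ is the Bayes rule based on at least the information available to a predictor trained on $n_0$ observations. Invariant predictors have the same risk under $\mathbb P$ as at the fixed parameter, so $\mathcal R(P_j)\le\mathcal R^*_{n_0}$. Also,

$$\mathcal R(Q_j)=\mathcal R(P_j)+\mathbb E\,KL(P_j\|Q_j).$$

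The predictor $\widehat g_\delta$ is invariant and averages at least $\delta n$ terms. Convexity of relative entropy gives $\mathcal R(\widehat g_\delta)\le\mathcal R^*_{n_0}+o(n)/(\delta n)$, which is (2.8). ∎

### I.5 Ancillary Results

**Lemma 1.** *Let $T\in\Re^{k\times q}$ be fixed, let $\Xi$ be standard Gaussian, and put $Z=T+\Xi$ and $S=T^TT$. If $\Pi$ projects off the columns of $Z$, then*

$$\mathbb E\|\Pi\Xi\|^2\ge k\operatorname{Tr}\big(S(kI_q+S)^{-1}\big)-K\sqrt k,\qquad\mathbb P\big(Z^TZ\not\succeq(k/2)I_q\big)\le K/k.$$

*Proof.* Put $H=(kI_q+S)^{-1/2}$ and $Y=ZH$. Then $\|H\|_{op}\le k^{-1/2}$ and $\|TH\|_{op}\le1$. Moreover,

$$Y^TY-I_q=H(T^T\Xi+\Xi^TT+\Xi^T\Xi-kI_q)H,\qquad Y^T\Xi-kH=H(T^T\Xi+\Xi^T\Xi-kI_q).$$

Both matrices are centred, and their expected squared norms are at most $K/k$ and $K$, respectively. Chebyshev's inequality gives the second claim.

The projector $I_k-\Pi$ differs from $YY^T$ by at most $\|Y^TY-I_q\|$ in operator norm. Thus

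$$\mathbb E\|(I_k-\Pi)\Xi\|^2\le\mathbb E\|Y^T\Xi\|^2+\mathbb E\big[\|Y^TY-I_q\|\,\|\Xi\|^2\big]\le k^2\operatorname{Tr}H^2+K\sqrt k.$$

Subtracting this from $\mathbb E\|\Xi\|^2=kq$ gives the first claim. ∎

**Lemma 2.** *Let Assumption 2.1 hold.*

*i) We have $\mathbb E\|X_0\|_{op}^4\le Kn^2$ and $\mathbb EL^2\le K\log^2n$.*

*ii) If $p\le\kappa n$ with $\kappa<1$, then $\mathbb E\big(n/\lambda_{\min}(X_0^TX_0)\big)^2\le K$. Further, there is $c_0>0$ such that, with probability tending to one, $\sum_{i\in\mathcal S}z_i^2\ge c_0\|z\|^2$ for every $z$ in the column space of $X$ and every set $\mathcal S$ of at least $(1-c_0)n$ rows.*

*Proof.* For a standard Gaussian $a\times b$ matrix with $a\ge b$, each of the events $\{\sigma_{\max}>\sqrt a+\sqrt b+t\}$ and $\{\sigma_{\min}<\sqrt a-\sqrt b-t\}$ has probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001). This gives the bound on $\|X_0\|_{op}$.

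Next, $\sigma_{\min}(X_0)^{-2}$ is at most the trace of the inverse of the $r\times r$ Gram matrix of $X_0$. This trace is a sum of $r$ variables, each distributed as $1/\chi^2_{|n-p|+1}$. Hence $\mathbb E\log^2(\sigma_{\max}/\sigma_{\min})\le K\log^2n$. Part i) follows from $L\le2+\log_2(n^A\sigma_{\max}^2/\sigma_{\min}^2)$.

If $p\le\kappa n$, the same trace has a bounded fourth moment. Also, $\sigma_{\min}(X_0)\ge(1-\sqrt\kappa)\sqrt n/2$ outside an event of exponentially small probability. Together these give the moment bound in ii).

For the last claim, take $t=(1-\sqrt\kappa)\sqrt n/3$ and apply the lower tail bound to each submatrix of $X_0$ with rows in $\mathcal S$. For small enough $c_0$, there are at most $e^{t^2/4}$ such sets, and $\sqrt{(1-c_0)n}-\sqrt p\ge2t$. With probability tending to one, all these submatrices have $\sigma_{\min}\ge t$, while $\|X_0\|_{op}\le3\sqrt n$. The matrices $X$ and $X_0$ have the same column space, so the claim follows after decreasing $c_0$ if necessary. ∎

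**Lemma 3.** *If $W_I\succeq s^2I_q$ for every block, then for all $\theta$,*

$$\log\frac{\varphi_W(\theta)}{Q(\theta)}\le K\sum_I\log(n+\|W_I\|).$$

*Proof.* Round the entries of $n^2W_I$ to the nearest integers, add $qI_q$, and call the result $n^2W_I'$. For large $n$,

$$W_I\preceq W_I'\preceq W_I+2qn^{-2}I_q\preceq(1+1/n)W_I.$$

Therefore $\varphi_W\le(1+1/n)^{rq/2}\varphi_{W'}\le e^{q/2}\varphi_{W'}$. The weight of $\varphi_{W'}$ in $Q$ is at least $\prod_IK^{-1}\|n^2W_I'\|^{-q^2-1}$, which proves the claim. ∎
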